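# SHARP RATE EXPONENTS FOR MONOTONE REGRESSION WITH FIXED PRIORS BUILT FROM POWERS OF GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lenk and Choi (2017) model a monotone function as the integral of a squared Gaussian process. We determine how fast the posterior can converge when the process is chosen as well as possible and the square is replaced by any power $p\ge2$. We assume an equispaced design, normal errors with known variance, and a prior that does not depend on the sample size $n$. Rates are uniform over nondecreasing functions with values in $[0,1]$, for which the minimax rate is $n^{-1/3}$. For the square, the supremum of the $r$ for which some Gaussian process attains $n^{-r}$ is $1/(3+\sqrt3)\approx0.211$. For cosine series with an arbitrary hyperprior on nonincreasing variances it is $1/4$, which is also the exponent of Lenk and Choi's smoothers. We find both exponents for every $p\ge2$. Both have phase transitions at $p=3$ and $p=4$, the first has another at $p=(7+\sqrt{17})/2$, and both stay below $1/3$. In contrast, the integrated exponential of a randomly scaled Brownian motion attains $n^{-1/3}(\log n)^{1/2}$.

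*Key words and phrases:* Gaussian process, isotonic regression, link function, lower bound, posterior contraction, smoothing prior.

## 1. Introduction

Monotone relations often combine long plateaus with abrupt rises, as when a response starts at a threshold dose and then saturates. A convenient prior for such a function writes its derivative as a nonnegative transform of a Gaussian process $Z$. Ramsay (1998) and Shively, Sager and Walker (2009) use exponential representations of the derivative. Lenk and Choi (2017) take $f'=Z^2$, which makes $f$ a quadratic form in the spectral coefficients of $Z$, and Walder and Nock (2020) use the same construction to learn loss functions. Lenk and Choi prove posterior consistency and leave rates open.

The benchmark for bounded monotone functions is the rate $n^{-1/3}$ of isotonic least squares (Zhang (2002)). Rates for posteriors that are projected onto the monotone cone are given by Lin and Dunson (2014) and Chakraborty and Ghosal (2021). The work closest to ours concerns lower bounds. Castillo (2008) bounds the rate of a given Gaussian prior through its concentration function. Agapiou and Wang (2024) show that no sequence of Gaussian priors placed directly on $f$ beats the linear minimax rate over inhomogeneous Besov balls. At the regularity of bounded variation that rate is $n^{-1/4}$ (Donoho and Johnstone (1998)). Giordano, Ray and Schmidt-Hieber (2022) give a related bound for compositional functions. These two bounds use the linearity of the posterior mean, which is lost when $Z$ is squared. Abraham and Deo (2023) treat a nonlinear model, but for particular families of Gaussian priors.

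This paper gives lower bounds for the model $f'=|Z|^p$ that hold for every fixed Gaussian process, and for every fixed hyperprior on nonincreasing spectral variances. It also constructs priors with matching exponents. The square is polynomially suboptimal in both classes. Powers above three pass the linear barrier $n^{-1/4}$, no power is minimax, and the exponential link is minimax up to a logarithm.

Section 2 describes the priors and relates posterior rates to prior mass. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Monotone Regression with Gaussian Process Priors

The observations are
$$Y_i=f(i/n)+e_i,\qquad i=0,\dots,n,$$
with independent $N(0,1)$ errors. The true function $f_0$ belongs to the set $\mathcal M$ of nondecreasing maps from $[0,1]$ to $[0,1]$. We write $|g|_n^2=n^{-1}\sum_i g(i/n)^2$. The norm of $L^p(I)$ is $\|g\|_{p,I}$, and $I$ is omitted when it is $[0,1]$. For a real $p\ge2$, the prior $\Pi$ is the law of
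$$f=\beta+F-\int_0^1F(x)\,dx,\qquad F(x)=\int_0^x|Z(s)|^p\,ds,\tag{2.1}$$
where $\beta\sim N(0,1)$ is independent of $Z$. Throughout, $\Pi$ does not depend on $n$.

### 2.1. Two classes of priors

We call $\Pi$ a *Gaussian process prior* if $Z$ is a Gaussian random element of $L^p[0,1]$, with any mean and covariance.

Let $\varphi_0=1$ and $\varphi_j(x)=\sqrt2\cos(\pi jx)$, and let the $\xi_j$ be independent standard normal variables. We call $\Pi$ a *smoothing prior* if
$$Z=\sum_{j\ge0}\nu_j\xi_j\varphi_j,\qquad \nu_1\ge\nu_2\ge\dots\ge0,\quad \sum_j\nu_j^2<\infty,\tag{2.2}$$
where $\nu=(\nu_j)$ is independent of $(\xi_j)$ and has an arbitrary distribution.

The T and Lasso smoothers of Lenk and Choi are examples. They have a fixed $\nu_0>0$ and $\nu_j^2=\tau^2e^{-j\gamma}$ for $j\ge1$. Here $\gamma$ is exponential and, independently, $\tau^2$ is inverse gamma or exponential. Their sign constraint on the constant term does not change the law of $f$. Random polynomial decay and random truncation are also covered.

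### 2.2. Posterior rates and prior mass

We say that $\Pi$ *attains* $\varepsilon_n$ if, for some constant $M$,
$$\sup_{f_0\in\mathcal M}E_{f_0}\Pi\big(|f-f_0|_n>M\varepsilon_n\mid Y\big)\to0 .$$
Let $r_G(p)$ be the supremum of the $r$ for which some Gaussian process prior attains $n^{-r}$. Define $r_S(p)$ likewise for smoothing priors.

For a fixed prior, the usual sufficient condition on prior mass is also necessary. Part (a) below iterates the comparison of prior masses used by Castillo (2008).

**Lemma 1.** *Let $\Pi$ be a prior on nondecreasing functions.*

*(a) If $\Pi$ attains $n^{-1/(2+\kappa)}$ with $\kappa>0$, then there is a constant $C$ such that $\Pi(\|f-f_0\|_2\le\varepsilon)\ge\exp(-C\varepsilon^{-\kappa})$ for all $f_0\in\mathcal M$ and all small $\varepsilon$.*

*(b) Suppose that $\varepsilon_n\to0$ and $n\varepsilon_n^3/\log n\to\infty$. If $\Pi(|f-f_0|_n\le\varepsilon_n)\ge\exp(-n\varepsilon_n^2)$ for all $f_0\in\mathcal M$ and all large $n$, then $\Pi$ attains $\varepsilon_n$.*

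## 3. Best Attainable Rates

### 3.1. Smoothing priors

**Theorem 1.** *For $p\ge2$, $r_S(p)=1/(2+\kappa_S)$, where*
$$\kappa_S=\begin{cases}2,&2\le p\le3,\\ 6/p,&3\le p\le4,\\ (p-1)/(p-2),&p\ge4.\end{cases}$$
*The T and Lasso smoothers attain $n^{-r}$ for every $r<1/4$.*

With the square, therefore, no hyperprior in (2.2) improves on the exponent of Lenk and Choi's smoothers.

The regimes have a heuristic explanation. Fitting a plateau to accuracy $\varepsilon$ forces the high-frequency part of $Z$ to have amplitude at most $\varepsilon^{1/p}$. Fitting a jump requires a spike of width $\varepsilon^2$ and height $\varepsilon^{-2/p}$. The prior can leave $\varepsilon^{-2}$ frequencies unshrunk, or it can pay the squared ratio of height to amplitude, $\varepsilon^{-6/p}$, in log probability. The second option is cheaper when $p>3$. When $p>4$, a short staircase with many steps costs more than one jump.

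### 3.2. Gaussian process priors

**Theorem 2.** *Let $p_0=(7+\sqrt{17})/2$. For $p\ge2$, $r_G(p)=1/(2+\kappa_G)$, where*
$$\kappa_G=\begin{cases}(2+2\sqrt{1+p})/p,&2\le p\le3,\\ \kappa_S,&3\le p\le p_0,\\ (1+\sqrt{1+8/p})/2,&p\ge p_0.\end{cases}$$
*For $p\le3$, the series (2.2) with $\nu_j^2=(j+1)^{-1-2/(p\kappa_G)}$ attains $n^{-r}$ for every $r<r_G(p)$.*

In particular $r_G(2)=1/(3+\sqrt3)$, and the variances $(j+1)^{-(1+\sqrt3)/2}$ give the best exponent among all squared Gaussian processes. For $p>3$ our construction adds processes supported on random subspaces, an idea taken from the work of Kashin (1977) and Gluskin (1983) on widths. Table 1 gives some values.

Table 1. Best exponents. The minimax exponent is $1/3$.

| $p$ | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|
| $r_G(p)$ | 0.211 | 0.250 | 0.286 | 0.300 | 0.312 |
| $r_S(p)$ | 0.250 | 0.250 | 0.286 | 0.300 | 0.316 |

### 3.3. The exponential link

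Both exponents tend to $1/3$ as $p\to\infty$. A prior in the spirit of Shively, Sager and Walker (2009) reaches this limit.

**Theorem 3.** *In (2.1), take $F(x)=\int_0^xe^{Z(s)}ds$ and $Z=\xi_0+\tau V$. Here $V$ is standard Brownian motion, $\tau^2$ is inverse gamma or exponential, and $\xi_0,\tau,V$ are independent. This prior attains $n^{-1/3}(\log n)^{1/2}$.*

## 4. Conclusion

In this model the link limits the worst-case rate, whatever covariance is chosen. Hyperpriors of the form (2.2) raise the exponent of the square from $0.211$ to $1/4$ and no further.

The theorems identify exponents, and do not decide whether the suprema $r_G$ and $r_S$ are attained. The lower bounds are worst-case statements, so they allow faster rates at smooth functions. We have not treated priors that change with $n$, unknown error variance, or convex and S-shaped functions.

## Supplementary Materials

Constants, including those implicit in $\lesssim$, may depend on $p$, the prior and fixed exponents. They do not depend on $\varepsilon$, $n$ or $f_0$. We write $H$ for the Cameron–Martin space of a Gaussian element. Besides the Cameron–Martin formula, we use three standard facts (Bogachev (1998)).

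* **Anderson's inequality.** If $G$ is centered Gaussian, $X$ is independent of $G$, and $K$ is convex and symmetric, then $P(G+X\in K)\le P(G\in K)$.
* **Isoperimetry.** If Borel sets $A$ and $K$ each have Gaussian measure at least $e^{-J}$, with $J\ge1$, then $\|z-w\|_H^2\le9J$ for some $z\in A$ and $w\in K$.
* **Moments.** A centered Gaussian process satisfies
$$E\|G\|_{p,I}^2\lesssim|I|^{2/p}\sup_{x\in I}\operatorname{Var}G(x).\tag{S.1}$$

For $1\le d\le2$, put
$$a_0(d)=(d-1)(2-4/p),\qquad a(d)=\min\{a_0(d),2/p\},\qquad b(d)=d-a_0(d)+a(d).$$
Then $\kappa_S=\max_d b(d)$, and $\kappa_G$ is the least $\kappa>0$ such that
$$\Big(1+\frac2{\kappa p}\Big)b(d)\le\kappa+a(d)\quad\text{for all }d\in[1,2].\tag{S.2}$$
To verify this, note that $a$ and $b$ are linear, except for a kink at $d_*=(p-1)/(p-2)$ when $p>3$. At $d=1$, $b=1$ and (S.2) reads $\kappa^2-\kappa\ge2/p$. For $p\le3$ and $d=2$, $b=2$ and it reads $p\kappa^2\ge4\kappa+4$. For $p>3$ and $d\ge d_*$, it reads $\kappa\ge b(d)$, where $b(d_*)=d_*$ and $b(2)=6/p$. Finally, for $p\ge3$, $\kappa_S^2-\kappa_S\ge2/p$ exactly when $p\le p_0$.

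### S1. Proof of Lemma 1

Write $\langle e,g\rangle=\sum_ie_ig(i/n)$. The likelihood ratio is $R(f)=\exp(\langle e,f-f_0\rangle-n|f-f_0|_n^2/2)$. If $\Pi(B)>0$ and $|f-f_0|_n\le\rho$ on $B$, Jensen's inequality gives
$$\int R\,d\Pi\ge\Pi(B)\exp(\zeta-n\rho^2/2),\tag{S.3}$$
where $\zeta$ is centered normal with variance at most $n\rho^2$.

(a) We have $P(\zeta<-\sqrt n\rho)<1/6$ and $E\int_AR\,d\Pi=\Pi(A)$. Hence
$$E\,\Pi(A\mid Y)\ge1/2\quad\Longrightarrow\quad\Pi(A)\ge e^{-n\rho^2-2}\,\Pi(B).\tag{S.4}$$
Let $g=f-f_0$. By monotonicity, $|g(x)|$ is at most the sum of its values at the two neighboring design points and the increment of $f_0$ between them. The squared increments sum to at most one, so
$$\|g\|_2^2+|g|_{2n}^2\lesssim|g|_n^2+1/n.\tag{S.5}$$
Put $r=1/(2+\kappa)$ and $A_n=\{|f-f_0|_n\le Mn^{-r}\}$. For some $n_0$, the expected posterior mass of $A_n$ is at least $1/2$ for all $n\ge n_0$ and all $f_0$. Taking $B$ to be a large ball in the supremum norm in (S.4) gives $\Pi(A_{n_0})\gtrsim1$. At sample size $2n$, taking $B=A_n$ and using (S.5) gives $\Pi(A_{2n})\ge\exp(-Cn^{1-2r})\Pi(A_n)$. Thus $-\log\Pi(A_n)\lesssim n^{1-2r}=n^{r\kappa}$ along $n=2^jn_0$. Another use of (S.5) proves (a).

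(b) We use the cone argument of Bellec (2018). Let $f_1=\varepsilon_n\lfloor f_0/\varepsilon_n\rfloor$. For nondecreasing $f$, the vector of values of $f-f_1$ lies in a fixed product of at most $1+1/\varepsilon_n$ monotone cones. The projection of a standard normal vector onto the monotone cone in $\mathbb R^m$ has expected squared length $\sum_{j\le m}1/j$ (Amelunxen et al. (2014)). The projection of $e$ onto the product therefore has expected squared length $O(\varepsilon_n^{-1}\log n)=o(n\varepsilon_n^2)$.

Also $|f_1-f_0|_n\le2\varepsilon_n$. So, with probability tending to one uniformly in $f_0$,
$$\langle e,f-f_0\rangle\le n\varepsilon_n(|f-f_0|_n+3\varepsilon_n)$$
for all nondecreasing $f$. On this event $R(f)\le e^{-4n\varepsilon_n^2}$ whenever $|f-f_0|_n\ge5\varepsilon_n$. By (S.3), $\int R\,d\Pi\ge e^{-2n\varepsilon_n^2}$ with probability tending to one uniformly in $f_0$. ∎

### S2. Lower bounds in Theorems 1 and 2

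Fix $1<d<2$, and let $N\to\infty$ through multiples of four. Set
$$\ell=\frac1N,\qquad k=\big\lceil N^{(2-d)/(2d-2)}\big\rceil,\qquad\varepsilon=\frac{\sqrt\ell}{32k},\qquad T=(\ell^{1-2/p}+\varepsilon^{2/p})\log N.$$
Then $\ell\asymp\varepsilon^{2d-2}$ and $k\asymp\varepsilon^{d-2}$, so
$$T=\varepsilon^{a(d)+o(1)},\qquad k/(\ell^{2/p}T)=\varepsilon^{-b(d)+o(1)}.\tag{S.6}$$
Divide $D=[1/4,3/4]$ into $N/2$ blocks $B$ of length $\ell$, and define
$$\|z\|_*^2=\ell^{1-2/p}\sum_B\|z\|_{p,B}^2.$$
Hölder's inequality gives $\|z\|_{2,D}\le\|z\|_*\le\|z\|_{p,D}$.

By the Varshamov–Gilbert bound, there is a set $\Omega\subset\{0,1\}^k$ with at least $e^{k/8}$ elements and pairwise Hamming distances at least $k/4$. Given a block $B$ and $\omega\in\Omega$, split $B$ into $k$ equal cells. Let $f_{B,\omega}\in\mathcal M$ equal $0$ to the left of $B$ and $1$ to its right. On the two halves of the $i$th cell, let it equal $(i-1)/k$ and $(i-1+\omega_i)/k$. Let $A_{B,\omega}$ be the set of $z\in L^p$ for which some primitive $f$ of $|z|^p$ satisfies $\|f-f_{B,\omega}\|_2\le\varepsilon$.

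**Lemma 2.** *If $z\in A_{B,\omega}$, then $\|z\|_*^2\lesssim T$. If also $\tilde z\in A_{B,\tilde\omega}$ with $\tilde\omega\ne\omega$, then $\|z-\tilde z\|_{p,B}\ge c_0$, where $c_0>0$ depends only on $p$.*

*Proof.* Write $B=[u,u+\ell]$. Monotonicity gives $f(1/4)\ge-2\varepsilon$ and $f(u-y)\le\varepsilon/\sqrt y$, with symmetric bounds to the right of $B$. Hence $\int_D|z|^p\le2$, and the integral over the points of $D$ at distance at least $y$ from $B$ is at most $6\varepsilon/\sqrt y$.

The block $B$ and its neighbors contribute $O(\ell^{1-2/p})$ to $\|z\|_*^2$. For $y=\ell,2\ell,4\ell,\dots$, at most $2y/\ell$ blocks have distance in $[y,2y)$ from $B$. By Hölder's inequality they contribute $O(y^{1-3/p}\varepsilon^{2/p})$. This expression is monotone in $y\in[\ell,1]$, and $\varepsilon\le\sqrt\ell$, so it is $O(\ell^{1-2/p}+\varepsilon^{2/p})$. Summing over $y$ proves the first claim.

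In a cell where $\omega_i\ne\tilde\omega_i$, the averages of $f_{B,\omega}-f_{B,\tilde\omega}$ over the two halves differ by $1/k$. The variation of $f-\tilde f$ on that cell is therefore at least
$$\frac1k-\frac{2k}\ell\int_{\rm cell}\big(|f-f_{B,\omega}|+|\tilde f-f_{B,\tilde\omega}|\big).$$
Summing over these cells gives
$$\int_B\big||z|^p-|\tilde z|^p\big|\ge\frac14-\frac{4k\varepsilon}{\sqrt\ell}=\frac18.$$
The left side is at most $p(\|z\|_{p,B}+\|\tilde z\|_{p,B})^{p-1}\|z-\tilde z\|_{p,B}$. ∎

The next lemma adapts the translation proof of the dual Sudakov inequality (Ledoux and Talagrand (1991); see also Kuelbs and Li (1993)) to a tilted measure that need not be Gaussian.

**Lemma 3.** *Let $G$ be centered Gaussian in $L^p$, and let $\lambda\ge0$. Let $Q$ have density proportional to $\exp(-\lambda\|z\|_*^2)$ with respect to the law of $G$. Suppose that $h_\omega$, $\omega\in\Omega$, are $c_0/2$-separated in $L^p(B)$ and that $\|h_\omega\|_H^2+\lambda\|h_\omega\|_*^2\lesssim J$. Then, for large $k$, $k\lesssim J\,E_Q\|z\|_{p,B}^2$.*

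*Proof.* For $p\ge2$, the $L^p$ norm satisfies
$$\|z+h\|^2+\|z-h\|^2\le2\|z\|^2+2(p-1)\|h\|^2$$
(Ball, Carlen and Lieb (1994)). Summing over blocks gives the same inequality for $\|\cdot\|_*$. For symmetric $K$ we have $Q(K+h)=Q(K-h)$. Express both by the Cameron–Martin formula, average them, and use the convexity of the exponential. This gives
$$Q(K+h)\ge Q(K)\exp\{-\|h\|_H^2/2-(p-1)\lambda\|h\|_*^2\}.$$
Take any $s$ with $s^2>E_Q\|z\|_{p,B}^2$, $s>0$, and let $K=\{\|z\|_{p,B}\le2s\}$. Then $Q(K)\ge3/4$, and the sets $K+(10s/c_0)h_\omega$ are disjoint. Therefore $1\ge\frac34\exp(k/8-Cs^2J)$. ∎

Now suppose that $\Pi$ attains $n^{-1/(2+\kappa)}$ with $\kappa>0$. Let $J=C\varepsilon^{-\kappa}$ with $C$ large. By Lemma 1(a),
$$P(Z\in A_{B,\omega})\ge e^{-J}\quad\text{for all }B\text{ and }\omega.\tag{S.7}$$

**Gaussian process priors.** If $\|f\|_2\le t^p/4$, then $\int_D|Z|^p\le t^p$. Lemma 1(a) at $f_0=0$ thus gives, for all small $t$,
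$$P(\|Z\|_{p,D}\le t)\ge\exp(-Ct^{-\kappa p}).\tag{S.8}$$
Apply isoperimetry to $A_{B,\omega}$ and $\{\|w\|_{p,D}\le\varepsilon^{1/p}\}$. This gives $h_{B,\omega}$ with $\|h_{B,\omega}\|_H^2\lesssim J$, at $L^p(D)$ distance at most $\varepsilon^{1/p}$ from an element of $A_{B,\omega}$. By Lemma 2, $\|h_{B,\omega}\|_*^2\lesssim T$, and for each $B$ these functions are $c_0/2$-separated in $L^p(B)$.

Let $G=Z-EZ$, which also satisfies (S.8) by Anderson's inequality. Put $\lambda=J/T$, which tends to infinity, and $\Lambda=-\log E\exp(-\lambda\|G\|_*^2)$. Taking $t=\lambda^{-1/(\kappa p+2)}$ gives
$$\Lambda\le\lambda t^2+Ct^{-\kappa p}\lesssim\lambda^{\kappa p/(\kappa p+2)}.$$
The relative entropy of $Q$ with respect to the law of $G$ equals $\Lambda-\lambda E_Q\|z\|_*^2$ and is nonnegative. Some block therefore has $E_Q\|z\|_{p,B}^2\le2\ell^{2/p}\Lambda/\lambda$. Lemma 3 on that block yields
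$$k/(\ell^{2/p}T)\lesssim(J/T)^{\kappa p/(\kappa p+2)}.$$
By (S.6), the inequality in (S.2) holds at $d$. Continuity extends it to $d=1$ and $d=2$, so $\kappa\ge\kappa_G$. ∎

**Smoothing priors.** Let $B=[1/2,1/2+\ell]$ and $m=\lceil100J\rceil$. Subscripts such as $>m$ denote projections onto the corresponding cosines. Fix $\omega$. By (S.7), some $\nu$ has $P(Z\in A_{B,\omega}\mid\nu)\ge e^{-J}$. We condition on this $\nu$ and first show that
$$S_\nu:=m\nu_m^2+\sum_{j>m}\nu_j^2\lesssim T.\tag{S.9}$$
We may assume $\nu_m>0$. Let $X=\|\sum_{j\ge1}\min(\nu_j,\nu_m)\xi_j\varphi_j\|_{2,D}^2$. Lemma 2 and Anderson's inequality give $P(X\le CT)\ge e^{-J}$. Since $\int_D\varphi_j^2\ge1/2-1/\pi>1/6$, we have $EX\ge S_\nu/6$. The variable $X$ is a sum of independent $\chi_1^2$ variables with weights at most $\nu_m^2$. The lower tail bound of Laurent and Massart (2000, Lemma 1) gives
$$P(X\le EX/2)\le\exp\{-EX/(16\nu_m^2)\}\le e^{-m/96}<e^{-J}.$$
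Hence $EX\le2CT$, which proves (S.9).

By (S.1) and (S.9), the set
$$K=\{w:\|w_{>m}\|_2^2\le CT,\ \|w_{>m}\|_{p,B}^2\le C\ell^{2/p}T\}$$
has probability at least $1/2$. Isoperimetry gives $z_\omega\in A_{B,\omega}$ of the form $z_\omega=v+h+w_{>m}$. Here $w\in K$, $v=(z_\omega)_{\le m}$, and $h=\sum_{j>m}h_j\varphi_j$ satisfies $\sum h_j^2/\nu_j^2\lesssim J$.

Monotonicity of $\nu$ gives $j\nu_j^2\le S_\nu$ for $j>m$, so $\sum jh_j^2\lesssim JT$. Consequently $\|h\|_2^2\lesssim T$ and, by Lemma 2, $\|v\|_{2,D}^2\lesssim T$.

Let $L=\lceil(JN)^p\rceil$. We have $\|h_{>L}\|_2^2\lesssim JT/L$ and, by the Cauchy–Schwarz inequality, $\|h_{>L}\|_\infty^2\lesssim JT$. So $\|h_{>L}\|_p^2\lesssim JTL^{-2/p}\to0$. Also $\ell^{2/p}T\to0$. These bounds are uniform in $\omega$, so the functions $h_\omega=v+h_{\le L}$ are $c_0/2$-separated in $L^p(B)$.

Let $\chi_0,\dots,\chi_m$ be an $L^2(D)$-orthonormal basis of the span of $\varphi_0,\dots,\varphi_m$, and put
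$$G=(T/m)^{1/2}\sum_{j\le m}\xi_j\chi_j+\sum_{m<j\le L}(T/j)^{1/2}\xi_j\varphi_j.$$
This process does not depend on $\omega$, and every $h_\omega$ has squared norm $O(J)$ in its Cameron–Martin space.

The span consists of the polynomials of degree at most $m$ in $\sqrt2\cos\pi x$. This map sends $D$ onto $[-1,1]$ with Jacobian bounded above and below, and sends $B$ into $[-1/2,1/2]$. Orthonormal Legendre polynomials are uniformly bounded on $[-1/2,1/2]$ (Szegő (1975, Theorem 7.3.3)). Therefore, for $x\in B$,
$$\sum_{j\le m}\chi_j(x)^2=\sup_v\frac{v(x)^2}{\|v\|_{2,D}^2}\lesssim m,$$
where $v$ ranges over the span. Thus $\operatorname{Var}G(x)\lesssim T\log N$ on $B$. Lemma 3 with $\lambda=0$ and (S.1) give $k\lesssim J\ell^{2/p}T\log N$. By (S.6), $\kappa\ge b(d)$. Since $d$ was arbitrary, $\kappa\ge\kappa_S$. ∎

### S3. Upper bounds in Theorems 1 and 2

Let $\varepsilon=2^{-i}$ be small, with $n\varepsilon^2\ge1$. Write $\mu(I)$ and $F(I)$ for the increments of $f_0$ and $F$ between the endpoints of an interval $I$. We use an adaptive partition in the manner of Birman and Solomyak (1967). Start with the $1/\varepsilon$ intervals of length $\varepsilon$, and bisect any interval for which $\mu(I)|I|>\varepsilon^2$ until none remains. Call the result $\mathcal I$.

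All lengths in $\mathcal I$ lie in $[\varepsilon^2,\varepsilon]$. At most $2\delta/\varepsilon^2$ intervals of length $2\delta$ are bisected. So $\mathcal I$ has at most $4\delta/\varepsilon^2$ intervals of length $\delta$, and at most $8/\varepsilon$ in all.

Say that $F$ *matches* $f_0$ if $\sum_{I\in\mathcal I}|F(I)-\mu(I)|\le C_0\varepsilon$, for a large constant $C_0$. In that case $|f_0(0)+F-f_0|\le\mu(I)+C_0\varepsilon$ on $I$. Each $I$ contains at most $2n|I|$ design points, and $\sum_I|I|\mu(I)^2\le\varepsilon^2$. Requiring $\beta$ to lie within $\varepsilon$ of the bounded quantity $f_0(0)+\int F$ gives
$$\Pi(|f-f_0|_n\le C\varepsilon)\gtrsim\varepsilon\,P(F\text{ matches }f_0).\tag{S.10}$$

Fix a smooth $\psi$ with compact support in $(0,1)$ and $\|\psi\|_p=1$. With $x_I$ the left endpoint of $I$, put
$$g_I(x)=5\Big(\frac{\varepsilon}{|I|}\Big)^{2/p}\psi\Big(\frac{x-x_I}{|I|}\Big),\qquad h_u=\sum_Iu_Ig_I,\quad u\in[0,1]^{\mathcal I}.$$
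The usual prior mass argument (van der Vaart and van Zanten (2008)) would control $Z$ to accuracy $\varepsilon$. The next lemma needs only accuracy $\varepsilon^{1/p}$, because the amplitudes $u$ can absorb the resulting errors.

**Lemma 4.** *Let $Z$ be centered Gaussian in $L^p$, and let $J\ge\varepsilon^{-1}\log(1/\varepsilon)$. Suppose that $P(\|Z\|_p\le\varepsilon^{1/p})\ge e^{-J}$. Suppose also that for each $u\in\{0,1\}^{\mathcal I}$ there is $\Phi(u)$ with $\|\Phi(u)\|_H^2\le J$ and $\|\Phi(u)-h_u\|_p\le\varepsilon^{1/p}$. Then $P(F\text{ matches }f_0)\ge e^{-CJ}$.*

*Proof.* Extend $\Phi$ multilinearly to the cube $[0,1]^{\mathcal I}$. Both bounds persist by convexity, and each partial derivative of $\Phi$ has $L^p$ norm at most $7$. Fix $w$ with $\|w\|_p\le\varepsilon^{1/p}$. Put $\Delta(u)=\Phi(u)-h_u+w$, so that $\|\Delta(u)\|_p^p\le2^p\varepsilon$, and let
$$\Psi_I(u)=\int_I|u_Ig_I+\Delta(u)|^p-\int_I|\Delta(u)|^p-\mu(I).$$
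If $u_I=0$, then $\Psi_I\le0$. We have $\|g_I\|_p^p=5^p\varepsilon^2/|I|$ and $\varepsilon^2/|I|\ge\max\{\varepsilon,\mu(I)\}$. So if $u_I=1$, then
$$\Psi_I\ge(3^p-2^p-1)\varepsilon^2/|I|\ge0.$$
By the Poincaré–Miranda theorem, continuous functions with these signs on opposite faces have a common zero $u$. At that point,
$$\sum_I\Big|\int_I|\Phi(u)+w|^p-\mu(I)\Big|\le2^p\varepsilon.$$
Rounding $u$ to multiples of $\varepsilon^2$ moves $\Phi(u)$ by at most $56\varepsilon$ in $L^p$. Since $\|\Phi(u)+w\|_p\lesssim1$, the sum remains $O(\varepsilon)$.

Let $A$ be the set of $z$ for which $\int_0^x|z|^p$ matches $f_0$. There are at most $e^{CJ}$ rounded vectors, so one of them gives an $h=\Phi(u)$ with $P(Z+h\in A)\ge e^{-CJ}$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$P(Z\in A)\ge P(Z+h\in A)^2\exp(-\|h\|_H^2),\tag{S.11}$$
which completes the proof. ∎

Suppose that the hypotheses of Lemma 4 hold with $J=\varepsilon^{-\kappa'}$, where $\kappa'>1$, for all $f_0$ and all small dyadic $\varepsilon$. Then (S.10) and Lemma 1(b) give the rate $n^{-1/(2+\kappa')}$. It also suffices that they hold conditionally on each hyperparameter in a set of probability at least $e^{-CJ}$.

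To check the small ball condition, write $Z=\sum_{j=1}^m\xi_jv_j+R$, with $R$ independent of these $\xi_j$. If $\|v_j\|_p\lesssim1$ and $E\|R\|_p\le\varepsilon^{1/p}/4$, then confining each $|\xi_j|$ below a small multiple of $\varepsilon^{1/p}/m$ gives
$$-\log P(\|Z\|_p\le\varepsilon^{1/p})\lesssim m\log(m/\varepsilon).\tag{S.12}$$

**Decomposition by scale.** Fix $0<\eta<1$. For each of the $i+1$ dyadic lengths $\delta=\varepsilon^d\in[\varepsilon^2,\varepsilon]$, let $h^\delta$ be the part of $h_u$ with $|I|=\delta$. Counting intervals gives
$$\|h^\delta\|_2^2\lesssim(\delta/\varepsilon)^{2-4/p}=\varepsilon^{a_0(d)}.$$
Let $q_\delta$ be the projection of $h^\delta$ onto the frequencies $j\le\varepsilon^{-d-\eta}$. The $s$th derivative of $h^\delta$ has $L^2$ norm $O(\delta^{-s})$. Integration by parts therefore gives $\|h^\delta-q_\delta\|_\infty\lesssim\varepsilon^{\eta s-3/2}$ for every positive even $s$. Taking $s$ large, we get $\|h_u-\sum_\delta q_\delta\|_p=o(\varepsilon^{1/p})$.

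Call $\delta$ *coarse* if $a_0(d)\le2/p$, in which case $b(d)=d$. Otherwise call it *fine*. Define
$$W_i=\sum_{j\le\varepsilon^{-3}}\Big(\frac{\varepsilon^{2/p+\eta}}{j+1}\Big)^{1/2}\xi_j\varphi_j.$$
By (S.1), $E\|W_i\|_p\lesssim\sqrt i\,\varepsilon^{1/p+\eta/2}$. For fine $\delta$, the squared Cameron–Martin norm of $q_\delta$ under $W_i$ is $O(\varepsilon^{-b(d)-2\eta})$. Hence
$$\Big\|\sum_{\delta\text{ fine}}q_\delta\Big\|_{H(W_i)}^2\lesssim i^2\varepsilon^{-\kappa_S-2\eta}.\tag{S.13}$$

**Smoothing priors.** Draw $i\ge1$ with probability $2^{-i}$. Given $i$, set $\nu_j=1$ for $j\le\varepsilon^{-\kappa_S-\eta}$, and use the variances of $W_i$ for larger $j$. This sequence is nonincreasing and dominates the variances of $W_i$. Each coarse $q_\delta$ involves only frequencies with $\nu_j=1$, so its Cameron–Martin norm is bounded. By (S.12) and (S.13), Lemma 4 applies with $\Phi(u)=\sum_\delta q_\delta$ and $J=\varepsilon^{-\kappa_S-3\eta}$. Since $\eta$ is arbitrary, $r_S(p)\ge1/(2+\kappa_S)$.

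For the T and Lasso smoothers, the event $\{1\le\tau^2\le2,\ \varepsilon^{2+\eta}\le\gamma\le2\varepsilon^{2+\eta}\}$ has probability $\gtrsim\varepsilon^3$. On it, $\nu_j\asymp1$ for $j\le\varepsilon^{-2-\eta}$, so every $q_\delta$ has bounded Cameron–Martin norm. The variances beyond $\varepsilon^{-2-2\eta}$ sum to $O(\varepsilon^{-3}\exp(-\varepsilon^{-\eta}))$. By (S.12), Lemma 4 applies with $J=\varepsilon^{-2-3\eta}$, for every $\eta$. This completes the proof of Theorem 1. ∎

A single Gaussian process must serve all $i$ at once, so we reduce the rank of each $W_i$. The following is a form of the subspace estimate of Pajor and Tomczak-Jaegermann (1986).

**Lemma 5.** *Let $W$ be centered Gaussian of finite rank in $L^p$, and let $m\ge1$ be an integer. There is a centered Gaussian $W'$ of rank at most $m$ with $E\|W'\|_p\le3E\|W\|_p$ and the following property. Every $h$ with $\|h\|_{H(W)}^2\le m$ is within $L^p$ distance $CE\|W\|_p$ of some $h'$ with $\|h'\|_{H(W')}^2\le m$, where $C$ is absolute.*

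*Proof.* Write $W=U\xi$, with $U$ linear and $\xi$ a standard normal vector. Let $\Gamma$ be a standard normal matrix with $m$ rows. The matrix deviation inequality (Vershynin (2018, Theorem 9.1.1)) states that, for bounded $\mathcal T$,
$$E\sup_{y\in\mathcal T}\big||\Gamma y|-\sqrt m|y|\big|\le CE\sup_{y\in\mathcal T}|\langle\xi,y\rangle|.$$
Let $\mathcal T$ be the image under $U^*$ of the unit ball of $(L^p)^*$. The right side is then $CE\|W\|_p$. Put $W'=m^{-1/2}U\Gamma^\top\xi'$, with $\xi'$ standard normal in $\mathbb R^m$. The average of $E\|W'\|_p$ over $\Gamma$ is at most $E\|W\|_p$. By Markov's inequality, some $\Gamma$ satisfies both $E\|W'\|_p\le3E\|W\|_p$ and
$$\sqrt m\,|U^*x|\le|\Gamma U^*x|+3C\|x\|\,E\|W\|_p\quad\text{for all }x\in(L^p)^*.$$
The terms $\sqrt m|U^*x|$ and $|\Gamma U^*x|$ are the support functions of the two Cameron–Martin balls of radius $\sqrt m$. The claim follows from the separation theorem. ∎

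**Gaussian process priors.** Let $\kappa=\kappa_G$ and $\alpha=1/(\kappa p)<1/2$. Let $Z_0$ be the series (2.2) with $\nu_j^2=(j+1)^{-1-2\alpha}$. For coarse $\delta$, (S.2) gives
$$\|q_\delta\|_{H(Z_0)}^2\lesssim\varepsilon^{a(d)-(1+2\alpha)(d+\eta)}\le\varepsilon^{-\kappa-2\eta}.$$
The part of $Z_0$ beyond frequency $\varepsilon^{-\kappa-\eta}$ has expected $L^p$ norm $O(\varepsilon^{1/p+\alpha\eta})$. If $p\le3$, all scales are coarse, so Lemma 4 applies to $Z_0$ with $J=\varepsilon^{-\kappa-3\eta}$, for every $\eta$.

If $p>3$, apply Lemma 5 to each $W_i$ with $m_i=\lceil2^{i(\kappa+3\eta)}\rceil$. Put $Z=Z_0+\sum_{i\ge1}W_i'$, with independent summands. The series converges in $L^p$ because the expected norms are summable.

Since $\kappa\ge\kappa_S$, the left side of (S.13) is at most $m_i$ for large $i$. The sum of the fine $q_\delta$ is thus within $o(\varepsilon^{1/p})$ of some $h'$ with $\|h'\|_{H(W_i')}^2\le m_i$. Take $\Phi(u)=h'+\sum_{\delta\text{ coarse}}q_\delta$. Its squared norm in $H(Z)$ is $O(m_i)$.

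The processes $W_1',\dots,W_i'$ and the terms of $Z_0$ up to frequency $\varepsilon^{-\kappa-\eta}$ involve $O(m_i)$ normal variables. Their coefficient vectors are bounded in $L^p$, by Jensen's inequality. The rest of $Z$ has expected norm $o(\varepsilon^{1/p})$. By (S.12), Lemma 4 applies with $J=\varepsilon^{-\kappa-4\eta}$. Since $\eta$ is arbitrary, this completes the proof of Theorem 2. ∎

### S4. Proof of Theorem 3

Use the partition $\mathcal I$ of Section S3. Put $L=\log(1/\varepsilon)$ and $J=\varepsilon^{-1}L^{3/2}$. The event $J\le\tau^2\le2J$ has probability at least $e^{-CJ}$, and we condition on such a $\tau$. The Brownian estimate $P(\|V\|_\infty\le t)\ge\exp(-C/t^2)$, $0<t\le1$, gives $P(\|Z\|_\infty\le1)\ge e^{-CJ}$.

Let $\psi_I$ be the trapezoid that vanishes outside $I$ and equals one on its middle half. For $u\in[0,1]^{\mathcal I}$, set $h_u=\log\varepsilon+4L\sum_Iu_I\psi_I$. Counting intervals gives $\sum_I|I|^{-1}\lesssim\varepsilon^{-2}L$, so
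$$\|h_u\|_H^2=h_u(0)^2+\tau^{-2}\|h_u'\|_2^2\lesssim L^2+\varepsilon^{-2}L^3/J\lesssim J.$$

Fix $w$ with $\|w\|_\infty\le1$. The quantity $\int_Ie^{h_u+w}-\varepsilon\int_Ie^w$ is a continuous function of $u_I$ alone. It vanishes at $u_I=0$. At $u_I=1$ it is at least $\varepsilon(\varepsilon^{-4}-1)|I|/(2e)\ge1$. Choose each $u_I$ so that it equals $\mu(I)$. Then
$$\sum_I\Big|\int_Ie^{h_u+w}-\mu(I)\Big|\le e\,\varepsilon.$$
Rounding $u$ to multiples of $\varepsilon^2$ multiplies the integrand by $1+O(\varepsilon^2L)$, so the sum remains $O(\varepsilon)$. There are at most $e^{CJ}$ rounded vectors. As in Lemma 4, (S.11) gives $P(F\text{ matches }f_0)\ge e^{-CJ}$.

Finally, choose a dyadic $\varepsilon\asymp n^{-1/3}(\log n)^{1/2}$, so that $J\asymp n\varepsilon^2$. The theorem follows from (S.10) and Lemma 1(b), with $\varepsilon_n$ a large multiple of $\varepsilon$. ∎
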